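# Self-Fulfilling Bankruptcy under Stochastic Quasi-Hyperbolic Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a present-biased firm that pays dividends, raises capital at a unit cost $\phi>1$, and is free to fail. Its earnings follow a spectrally positive Lévy process with non-monotone paths, finite positive mean and Laplace exponent $\psi$. Under exponential discounting, one critical cost separates "always bail out" from "never bail out". We prove that any degree of stochastic quasi-hyperbolic present bias replaces this cost by an interval. Inside it, three strictly ranked stationary Markov equilibria coexist: the firm is always rescued, rescued at random, or never rescued. We then determine when this list is complete, assuming neither barrier structure nor smoothness. If $\limsup_{s\to\infty}\psi(s)/s^{3/2}=\infty$, in particular if there is a Brownian component, there are no other stationary Markov equilibria, and the equilibrium is unique outside the closed interval. The condition is sharp. Whenever it fails, costs just below the top of the interval admit a further equilibrium, a poverty trap, in which the firm is recapitalized at a positive reserve level and left unaided below it.

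## 1 Introduction

Decision makers tend to be more impatient over short horizons than over long ones. Strotz (1955) observed that such preferences make plans time-inconsistent, and the quasi-hyperbolic model (Laibson (1997)) has become the usual way to describe them. In the continuous-time version of Harris and Laibson (2013), the decision maker is a sequence of selves. Each self holds control for an exponential time and applies an extra factor $\beta<1$ to whatever happens afterwards. Behavior is described by a Markov-perfect equilibrium (MPE) of the game among the selves. Games of this kind can have many equilibria (Krusell and Smith (2003), Cao and Werning (2018)), so exhibiting one does not yet give a prediction.

For a firm, the most consequential decision is whether to survive. Under exponential discounting the answer is the alternative of Løkka and Zervos (2008): shareholders always rescue the firm if capital is cheap enough, and never do so otherwise. Avanzi et al. (2011) treat a model with upward jumps. Bayraktar et al. (2013) solve both underlying control problems for spectrally positive Lévy processes.

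With present bias, the literature has concentrated on constructing and verifying one candidate equilibrium. Dividends until ruin are studied by Chen et al. (2014), Zhu et al. (2020) and, in the framework of Liang et al. (2024), by Chen et al. (2026). Chen et al. (2016) add financing that prevents ruin. Hu and Zhou (2025) construct a threshold equilibrium with optional injections at a bounded rate. Restricting attention to barriers is not harmless in time-inconsistent singular control, as Bodnariu et al. (2025) show.

Our starting point is Yan, Wang and Zhu (2024). For spectrally positive Lévy earnings, they construct a double-barrier MPE when bailouts are compulsory. They also show that it remains an MPE when bailouts are optional exactly when its value at zero reserve is non-negative. Two questions remain. What does the firm do when that value is negative? Is it actually rescued when the value is positive?

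In this paper we answer both. Assume that the mean earnings rate is finite and positive. We prove the following.

1. There are two critical costs $1<\underline\phi<\overline\phi$. Always bailing out is an equilibrium for $\phi\le\overline\phi$, and never bailing out is one for $\phi\ge\underline\phi$. Strictly between them there is a third, randomized equilibrium (Theorem 3.1). Thus the same firm can live forever or fail almost surely, depending only on what each self expects of her successors.
2. The three equilibria are strictly ranked, and both critical costs lie strictly below the critical cost under exponential discounting (Theorem 3.2).
3. If the Laplace exponent satisfies $\limsup_{s\to\infty}\psi(s)/s^{3/2}=\infty$, these are all the stationary Markov equilibria (Theorem 4.1). This covers every Brownian and jump-diffusion model in our class.
4. If that condition fails, there is an additional poverty-trap equilibrium for $\phi$ just below $\overline\phi$ (Theorem 4.2). For stable noise of index $\alpha$, the list in item 1 is therefore complete for all $\phi$ exactly when $\alpha>3/2$.

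Several ingredients come from earlier work. Writing the quasi-hyperbolic payoff as a mixture of two exponential payoffs is standard. The exponential payoffs of barrier strategies are taken from Bayraktar et al. (2013). Stopping at a rate proportional to a local time appears in Bodnariu et al. (2024). Poverty traps caused by self-control problems are known in saving models (Bernheim et al. (2015), Cao and Werning (2016)). To our knowledge, the interval of multiplicity, the classification and its exact range of validity are new.

Section 2 sets up the game. Section 3 constructs and compares the three equilibria. Section 4 states the classification and its converse. Sections 5 and 6 discuss special models, and Section 7 concludes. Proofs are in the Appendix.

## 2 Problem Formulation

Cumulative net earnings are a spectrally positive Lévy process $X$ with $X_0=0$ and non-monotone paths. It has Gaussian coefficient $\sigma$, Lévy measure $\nu$ and finite mean $\mu=\mathrm E X_1$. Put $\psi(s)=\log \mathrm E e^{-sX_1}$ and $\overline X_t=\sup_{s\le t}X_s$. The generator is
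$$\mathcal A\varphi(x)=\tfrac{\sigma^2}{2}\varphi''(x)+\mu\varphi'(x)+\int_0^\infty\big(\varphi(x+y)-\varphi(x)-y\varphi'(x)\big)\nu(dy).$$
Fix a discount rate $\delta>0$, a rate $\lambda>0$ at which selves are replaced, a bias $\beta\in(0,1)$ and a cost $\phi>1$. Write $q=\delta+\lambda$.

A *plan* from $x\ge0$ consists of cumulative dividends $L$, cumulative injections $R$ and a closure time $T\in[0,\infty]$. It may be defined on any filtered space, satisfying the usual conditions, on which $X$ is a Lévy process for the filtration. Randomization is therefore allowed. We require $T$ to be a stopping time. The processes $L,R$ are adapted, non-decreasing, right-continuous, zero at $0-$ and constant after $T$. The reserve
$$U_t=x+X_{t\wedge T}-L_t+R_t$$
must be non-negative, with $U_T=0$ on $\{T<\infty\}$. Finally, $\mathrm E\int e^{-\delta t}dR_t<\infty$. Integrals against $L$ and $R$ include time $0$.

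The net cash flow is $C=L-\phi R$. Integration by parts gives, for $r\ge\delta$,
$$\mathrm E\int e^{-rt}dC_t=x+\mathrm E\int_0^Te^{-rt}(\mu-rU_t)\,dt-(\phi-1)\mathrm E\int e^{-rt}dR_t.\tag{2.1}$$

**Definition 2.1.** A *stationary Markov strategy* $\pi$ assigns a plan $\pi_x$, with probability $\mathrm P_x$, to each $x\ge0$. For $r\in\{\delta,q\}$, the function $v_r(x)=\mathrm E_x\int e^{-rt}dC_t$ must be Borel, and for every stopping time $S$,
$$\mathrm E_x\Big[\int_{(S,\infty)}e^{-r(t-S)}dC_t\,\Big|\,\mathcal F_S\Big]=v_r(U_S)\quad\text{on }\{S<T\}.\tag{2.2}$$
We write $w=v_\delta$ and $z=v_q$.

Condition (2.2) is the strong Markov property for payoffs. It allows any number of bands, lump sums, payments at a rate or along a local time, and randomized actions. The function $w$ is the long-run value of the firm. The function $z$ is the value of the cash flows during the current self's tenure.

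Suppose the current self uses a plan $\pi'=(L',R',T')$ and her successors use $\pi$. Integrating out her exponential tenure gives the payoff
$$\mathcal P(x;\pi',\pi)=\mathrm E\Big[\int e^{-qt}dC'_t+\lambda\beta\int_0^{T'}e^{-qt}w(U'_t)\,dt\Big].$$

**Definition 2.2.** A stationary Markov strategy $\pi$ is an *MPE* if $V(x):=\mathcal P(x;\pi_x,\pi)\ge\mathcal P(x;\pi',\pi)$ for every $x\geq 0$ and every plan $\pi'$ from $x$.

This is the equilibrium notion of Yan, Wang and Zhu (2024), with optional bailouts. By (2.2) and Fubini's theorem,
$$w(x)-z(x)=\lambda\mathrm E_x\int_0^Te^{-qt}w(U_t)\,dt,\qquad V=\beta w+(1-\beta)z.\tag{2.3}$$
A self can always liquidate, pay a lump sum or inject one. Hence every MPE satisfies
$$V(x)\ge x,\qquad h\le V(x+h)-V(x)\le\phi h\qquad(x,h\ge0).\tag{2.4}$$

If $\mu\le0$, then (2.1) gives $w,z\le x$. By (2.1) and (2.4), immediate liquidation is then the only MPE. **From now on we assume $\mu>0$.**

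## 3 Equilibrium results

### 3.1 A class of double-barrier strategies with closure

For $r\ge0$, let $\Phi(r)$ be the largest root of $\psi(s)=r$. The scale function $W_r$ vanishes on $(-\infty,0)$. On $[0,\infty)$ it is continuous and increasing, with Laplace transform $1/(\psi-r)$. Put
$$W=W_0,\qquad Z_r(y)=1+r\int_0^yW_r(s)\,ds,\qquad \overline Z_r(y)=\int_0^yZ_r(s)\,ds.$$

We use the following standard facts (Kuznetsov et al. (2013), Bayraktar et al. (2013)). First,
$$W_r-W_p=(r-p)\,W_r*W_p.\tag{3.1}$$
If $\tau$ is the exit time of $x+X$ from $(0,b]$, then
$$\mathrm E[e^{-r\tau};\text{down}]=\frac{W_r(b-x)}{W_r(b)},\qquad \mathrm E[e^{-r\tau};\text{up}]=Z_r(b-x)-Z_r(b)\frac{W_r(b-x)}{W_r(b)}.\tag{3.2}$$
The first passage time of $X$ below $-y$ has Laplace transform $e^{-\Phi(r)y}$. For an independent exponential time $e_q$ of rate $q$,
$$\mathrm P(\overline X_{e_q}>y)=Z_q(y)-\frac{qW_q(y)}{\Phi(q)}>0,\qquad \hat z:=\mathrm E\overline X_{e_q}=\frac\mu q+\frac1{\Phi(q)}.\tag{3.3}$$
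The function $e^{-\Phi(r)y}W_r(y)$ is a renewal function, so it is non-decreasing and subadditive. If $X$ has unbounded variation, then $W(0)=0$, $W\in C^1(0,\infty)$ and $W'(0+)\in(0,\infty]$. If $X$ has bounded variation and drift $-d$, then $W_r(0)=1/d$.

**Definition 3.1.** Let $b>0$ and $\kappa\in[0,\infty]$. Under $\pi^{b,\kappa}$, the reserve is reflected at $b$ by dividends and at $0$ by injections until time $T$. For $\kappa=\infty$, $T$ is the first zero of $U$. For $\kappa<\infty$, closure occurs at rate $\kappa$ per unit of injected capital: $\mathbf 1_{\{T\le t\}}-\kappa R_t$ is a zero-mean martingale.

Thus $\kappa=0$ means that the firm is always rescued. A rate $\kappa\in(0,\infty)$ is implemented by closing when $R$ exhausts an independent exponential budget of mean $1/\kappa$.

For $r>0$ and $h,y\in\mathbb R$, define
$$g_r(y,h)=\frac{\mu+hZ_r(y)}r-\overline Z_r(y),\qquad u_r(y,h)=Z_r(y)-hW_r(y),$$
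so that $u_r=-\partial_yg_r$. For the doubly reflected process on $[0,b]$, Bayraktar et al. (2013, Section 3) give
$$\mathrm E_x\int e^{-rt}dL_t=g_r\Big(b-x,\frac{Z_r(b)}{W_r(b)}\Big),\qquad \mathrm E_x\int e^{-rt}dR_t=\frac{Z_r(b-x)}{rW_r(b)}.\tag{3.4}$$
By the Markov property it follows that, for every $h$,
$$e^{-rt}g_r(b-U_t,h)+\int_{[0,t]}e^{-rs}\big(dL_s-u_r(b,h)\,dR_s\big)\tag{3.5}$$
is a uniformly integrable martingale with mean $g_r(b-x,h)$. Stopping it at $T$ shows that $\pi^{b,\kappa}$ has $v_r(x)=g_r(b-x,h)$, where $h$ solves
$$u_r(b,h)-\phi=\kappa\, g_r(b,h).\tag{3.6}$$
For $\kappa=\infty$, this equation is read as $g_r(b,h)=0$.

In equilibrium, the two values of $h$ will have weighted mean zero. We therefore introduce the following functions of the distance $y$ below the dividend barrier:
$$w_\theta(y)=g_\delta\Big(y,-\frac\theta\beta\Big),\qquad z_\theta(y)=g_q\Big(y,\frac\theta{1-\beta}\Big),\qquad V_\theta=\beta w_\theta+(1-\beta)z_\theta.$$
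The marginal value of cash is
$$f_\theta:=-V_\theta'=\beta Z_\delta+(1-\beta)Z_q-\theta K,\qquad K:=W_q-W_\delta=\lambda W_q*W_\delta.$$
Put $\hat\theta=(1-\beta)q/\Phi(q)$.

**Lemma 3.1.** (i) For $\theta\le\hat\theta$, we have $f_\theta(0)=1$ and $f_\theta(\infty)=\infty$, and $f_\theta'$ is continuous and positive on $(0,\infty)$.

(ii) The function $\Lambda(\theta,p)=V_\theta(f_\theta^{-1}(p))$ is continuous on $[0,\hat\theta]\times(1,\infty)$ and strictly decreasing in each variable.

### 3.2 Markov equilibrium strategies

**Lemma 3.2.** (i) There is a unique pair $(\theta^\circ,b^\circ)\in(0,\hat\theta)\times(0,\infty)$ with $w_{\theta^\circ}(b^\circ)=z_{\theta^\circ}(b^\circ)=0$. If $\theta\le\hat\theta$, $b>0$ and $V_\theta(b)=0$, then $w_\theta(b)$ has the sign of $\theta^\circ-\theta$.

(ii) There is a unique pair $(\theta^*,b^*)\in(0,\hat\theta)\times(0,\infty)$ with $-w_{\theta^*}'(b^*)=-z_{\theta^*}'(b^*)=\phi$. Both coordinates are continuous and strictly increasing in $\phi$, and
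$$\phi=\frac{\beta Z_\delta W_q+(1-\beta)Z_qW_\delta}{\beta W_q+(1-\beta)W_\delta}(b^*).\tag{3.7}$$
If $\theta\le\hat\theta$ and $f_\theta(b)=\phi$, then $-w_\theta'(b)-\phi$ has the sign of $\theta-\theta^*$.

Define the *bailout strategy* $\pi^*=\pi^{b^*,0}$ and the *no-bailout strategy* $\pi^\circ=\pi^{b^\circ,\infty}$. The first is the strategy of Yan, Wang and Zhu (2024). Values carry the same superscript as their strategy. For example, (3.6) gives $V^*(x)=V_{\theta^*}(b^*-x)$.

**Lemma 3.3.** Put $\underline\phi=f_{\theta^\circ}(b^\circ)$. The function $\phi\mapsto V^*(0)=\Lambda(\theta^*,\phi)$ is continuous and strictly decreasing, and it has a unique zero $\overline\phi$. Moreover, $1<\underline\phi<\overline\phi$.

For $\underline\phi<\phi<\overline\phi$ we have $\Lambda(\theta^*,\phi)>0>\Lambda(\theta^\circ,\phi)$. So there is a unique $\theta^\dagger\in(\theta^*,\theta^\circ)$ with $\Lambda(\theta^\dagger,\phi)=0$. Set
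$$b^\dagger=f_{\theta^\dagger}^{-1}(\phi),\qquad \kappa^\dagger=\frac{-w_{\theta^\dagger}'(b^\dagger)-\phi}{w_{\theta^\dagger}(b^\dagger)},\qquad \pi^\dagger=\pi^{b^\dagger,\kappa^\dagger}.$$
Lemma 3.2 gives $0<\kappa^\dagger<\infty$. Equation (3.6) holds for $w_{\theta^\dagger}$ by definition. It then holds for $z_{\theta^\dagger}$, because $V_{\theta^\dagger}(b^\dagger)=0$ and $f_{\theta^\dagger}(b^\dagger)=\phi$.

**Lemma 3.4.** Let $\pi$ be a stationary Markov strategy whose value $w$ is right-continuous and of at most linear growth. Suppose that (2.4) holds, and that $(\mathcal A-q)V+\lambda\beta w\le0$ on $(0,\infty)$ in the sense of distributions. Then $\pi$ is an MPE.

**Theorem 3.1.** Let $X$ be as in Section 2, with $\mu>0$.

(i) $\pi^*$ is an MPE if and only if $\phi\le\overline\phi$.

(ii) $\pi^\circ$ is an MPE if and only if $\phi\ge\underline\phi$.

(iii) $\pi^\dagger$ is an MPE for every $\phi$ in the non-empty interval $(\underline\phi,\overline\phi)$.

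Part (i) expresses the criterion $V^*(0)\geq0$ of Yan, Wang and Zhu (2024) as a threshold in $\phi$. Since $\underline\phi<\overline\phi$, an MPE without randomization exists at every cost. The same inequality shows that their criterion does not ensure that the firm is rescued.

### 3.3 Impact of present-bias

Under exponential discounting, the optimal value at zero with compulsory bailouts is $\mu/\delta-\overline Z_\delta(Z_\delta^{-1}(\phi))$ (Bayraktar et al. (2013), Theorem 3.1). It changes sign at the critical cost $\phi^E=Z_\delta(\overline Z_\delta^{-1}(\mu/\delta))$.

**Theorem 3.2.** Under the assumptions of Theorem 3.1, $\overline\phi<\phi^E$. For $\underline\phi<\phi<\overline\phi$,
$$w^*>w^\dagger>w^\circ\ \text{ on }[0,\infty),\qquad V^*>V^\dagger>V^\circ\ \text{ on }(0,\infty).$$

A rescue is paid for now, while its benefits accrue partly under later selves. It is therefore more attractive when those selves are also expected to rescue. Inside the interval, bankruptcy is a coordination failure: at every positive reserve, the current self strictly prefers the equilibrium in which it never happens.

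## 4 Capital injections at positive reserve levels

We now drop every restriction on the shape of strategies. Under exponential discounting it is wasteful to inject capital before the reserve reaches zero. That argument fails here, because an early injection may keep the firm out of a region where later selves would abandon it. Whether this can happen in equilibrium depends on the small-scale roughness of $X$.

**Theorem 4.1.** Let $X$ be as in Section 2, with $\mu>0$, and suppose that
$$\limsup_{s\to\infty}\frac{\psi(s)}{s^{3/2}}=\infty.\tag{4.1}$$
Then the following table lists every MPE among all stationary Markov strategies.

| Cost of capital | Equilibria |
|---|---|
| $1<\phi<\underline\phi$ | $\pi^*$ |
| $\phi=\underline\phi$ or $\phi=\overline\phi$ | $\pi^*,\ \pi^\circ$ |
| $\underline\phi<\phi<\overline\phi$ | $\pi^*,\ \pi^\dagger,\ \pi^\circ$ |
| $\phi>\overline\phi$ | $\pi^\circ$ |

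**Definition 4.1.** The *trap strategy* with threshold $c>0$ acts as follows. Once the reserve is in $[c,\infty)$, it is reflected forever at $c$ by injections and at $c+b^*$ by dividends. In $[0,c)$ no payments are made, and the firm closes at $0$.

**Theorem 4.2.** Let $X$ be as in Section 2, with $\mu>0$, and suppose that (4.1) fails. For all $\delta,\lambda>0$ and $\beta\in(0,1)$ there is $\phi_0\in(\underline\phi,\overline\phi)$ such that, for each $\phi\in(\phi_0,\overline\phi)$, some trap strategy is an MPE.

Hence (4.1) is necessary and sufficient for the table to be complete.

The exponent has the following informal explanation. At distance $\varepsilon$ below an injection level $c$, two effects act on the marginal value of cash. Ordinary concavity raises it above $\phi$ by an amount of order $\varepsilon$. The risk of abandonment lowers $w$ by an amount of order $W(\varepsilon)$, and this lowers the marginal value by an amount of order $W(\varepsilon)^2$. A self just below $c$ declines to inject only if the second effect is at least as large as the first. This requires $W(\varepsilon)$ to be at least of order $\sqrt\varepsilon$, which means $\psi(s)=O(s^{3/2})$.

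## 5 The Brownian Motion Case

Let $X_t=\mu t+\sigma B_t$, with $B$ a standard Brownian motion and $\sigma>0$. Condition (4.1) holds. With $s_r^\pm=(\mu\pm\sqrt{\mu^2+2\sigma^2r})/\sigma^2$,
$$W_r(y)=\frac{e^{s_r^+y}-e^{s_r^-y}}{\sqrt{\mu^2+2\sigma^2r}},\qquad Z_r(y)=\frac{s_r^+e^{s_r^-y}-s_r^-e^{s_r^+y}}{s_r^+-s_r^-},\qquad y\geq 0.$$
Here $g_r(y,h)=\frac{\mu+h}{r}Z_r(y)-\frac{\sigma^2}2W_r(y)$ for $y\ge0$. Consequently $b^\circ$ solves
$$\beta\,\frac{\delta W_\delta(b)}{Z_\delta(b)}+(1-\beta)\,\frac{qW_q(b)}{Z_q(b)}=\frac{2\mu}{\sigma^2}.$$
For illustration, take $\mu=1$, $\sigma^2=2$, $\delta=0.11$, $q=6$ and $\beta=0.8$. Then $b^\circ\approx2.00$, $\underline\phi\approx3.94$, $\overline\phi\approx4.64$ and $\phi^E\approx7.38$.

## 6 The Jump-diffusion and Pure-jump Cases

If $\sigma>0$, then $\psi(s)\sim\sigma^2s^2/2$, so Theorem 4.1 applies whatever the jumps are. If $X$ has bounded variation, as in the compound Poisson dual model, then $\psi$ grows linearly and Theorem 4.2 applies. Adding an arbitrarily small Brownian component to that model removes all trap equilibria, but leaves an interval with three equilibria.

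For stable noise, $\psi(s)=s^\alpha-\mu s$ with $1<\alpha<2$. The table is complete for $\alpha>3/2$, and traps exist for $\alpha\le3/2$. In particular, unbounded variation alone does not rule them out.

## 7 Conclusion

For spectrally positive Lévy earnings with finite positive mean, stochastic quasi-hyperbolic discounting always creates a range of financing costs in which survival is decided by expectations. Under (4.1) we have found all stationary Markov equilibria, and (4.1) cannot be weakened. When it fails, we have constructed additional equilibria but have not classified them all. In particular, we make no uniqueness claim in that case.

## 8 Appendix

Below, $M$ is a finite constant that may change from line to line. A subscript $n$ denotes smoothing from the right:
$$\varphi_n(x)=\int\varphi(x+s/n)\,\eta(s)\,ds,$$
where $\eta$ is a smooth probability density supported in $(1,2)$.

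**Proof of Lemma 3.1.** (i) Put $\Gamma_\theta=\beta\delta w_\theta+(1-\beta)qz_\theta-\mu$, so that $\Gamma_\theta(0)=0$. By (3.1), $u_r=1-hW+rW*u_r$ on $[0,\infty)$. The terms $hW$ cancel in the weighted sum, and so
$$f_\theta=1-W*\Gamma_\theta'.\tag{A-1}$$
If $0\le\theta\le\hat\theta$, then $-w_\theta'\ge1$, and $-z_\theta'>0$ by (3.3). Hence
$$f_\theta'(y)=-\int_{[0,y]}\Gamma_\theta'(y-s)\,W(ds)\ge\beta\delta W(y).$$
If $\theta<0$, use $f_\theta=f_0+|\theta|K$, where $K$ is non-decreasing and $C^1$ on $(0,\infty)$.

(ii) Put $D=Z_\delta/\delta-Z_q/q=-\partial_\theta V_\theta$ and write $f=f_\theta$. Implicit differentiation gives
$$\partial_p\Lambda=-f/f',\qquad \partial_\theta\Lambda=-(Kf+Df')/f'.$$
We must show that $Kf+Df'>0$. This is clear where $D\ge0$.

Where $D<0$, let $\rho=qW_q/Z_q$. Then
$$Kf+Df'=\frac{\rho Z_\delta-\delta W_\delta}{\delta}\,f+|D|\Big[\beta(\rho Z_\delta-\delta W_\delta)+\theta(K'-\rho K)\Big].$$
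By (3.4), $Z_r/(rW_r)$ is an expected discounted injection, so it is strictly decreasing in $r$. Thus $\rho Z_\delta>\delta W_\delta$. By (3.3), $\rho\le\Phi(q)$. Finally, $e^{-\Phi(q)y}K(y)$ is the convolution of the non-decreasing function $e^{-\Phi(q)y}W_q(y)$ with a non-negative function. So $K'\ge\Phi(q)K\ge\rho K$, and the claim follows. $\square$

**Proof of Lemma 3.2.** (i) By (3.3), $z_{\hat\theta}(y)=\mathrm E(\overline X_{e_q}-y)^+>0$. For $0\le\theta<\hat\theta$, both $w_\theta$ and $z_\theta$ are decreasing bijections of $\mathbb R$. Let $y_w(\theta)$ and $y_z(\theta)$ be their zeros. These are continuous, $y_w$ is strictly decreasing, and $y_z$ increases strictly to $\infty$ as $\theta\uparrow\hat\theta$. Also
$$y_w(0)=\overline Z_\delta^{-1}(\mu/\delta)>\overline Z_q^{-1}(\mu/q)=y_z(0)>0.$$
So they cross exactly once, which defines $(\theta^\circ,b^\circ)$.

The zero of $V_\theta$ lies between $y_w$ and $y_z$, strictly if they differ. This gives the sign statement on $[0,\hat\theta)$. At $\hat\theta$ it follows from $z_{\hat\theta}>0$. For $\theta<0$, the inequalities $w_\theta(b)\le0\le z_\theta(b)$ would give $y_w(0)<b<y_z(0)$, which is impossible.

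(ii) The difference $z_\theta'(b)-w_\theta'(b)$ has the sign of $\theta-\Theta(b)$, where
$$\Theta=\frac{Z_q-Z_\delta}{W_\delta/\beta+W_q/(1-\beta)}>0.$$
Take $\theta=\Theta(b)$. The common value of $-w_\theta'(b)$ and $-z_\theta'(b)$ is $p(b)=Z_\delta(b)+\Theta(b)W_\delta(b)/\beta$. For $0<y<b$, apply (3.2) with $x=b-y$. It shows that $-w_\theta'(y)$ and $-z_\theta'(y)$ equal
$$\mathrm E[e^{-r\tau};\text{up}]+p(b)\,\mathrm E[e^{-r\tau};\text{down}]$$
with $r=\delta$ and $r=q$ respectively. The first is strictly larger, so $\Theta(b)>\Theta(y)$.

Thus $\Theta$ is strictly increasing, and $p$ increases continuously from $1$ to $\infty$. This gives $b^*=p^{-1}(\phi)$, $\theta^*=\Theta(b^*)$ and (3.7). We have $\theta^*<\hat\theta$ because $-z_\theta'\le1$ for $\theta\ge\hat\theta$.

Now suppose $f_\theta(b)=\phi$. If $\theta<0$, then $-w_\theta'(b)<-z_\theta'(b)$, so $-w_\theta'(b)<\phi$. On $[0,\hat\theta]$, the point $b=f_\theta^{-1}(\phi)$ is strictly increasing in $\theta$. Hence so is $-w_\theta'(b)=Z_\delta(b)+\theta W_\delta(b)/\beta$, which equals $\phi$ at $\theta^*$. $\square$

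**Proof of Lemma 3.3.** Continuity and monotonicity follow from Lemmas 3.1 and 3.2. Moreover $\underline\phi>1$, and $\Lambda(\theta^*,\phi)\le\Lambda(0,\phi)\to-\infty$ as $\phi\to\infty$. It remains to show that $V^*(0)>0$ at $\phi=\underline\phi$.

The strategy $\pi^\circ$ makes no injections, so $w^\circ\ge z^\circ$, with equality at $0$. We claim that
$$(w^\circ)'(0)>(z^\circ)'(0).\tag{A-2}$$
Otherwise both slopes equal $\underline\phi$. By (3.6), $w^\circ$ and $z^\circ$ would then also be the values of $\pi^{b^\circ,0}$ at cost $\underline\phi$. Applying (2.3) to that strategy gives $w^\circ(0)>z^\circ(0)$, a contradiction.

By (A-2) and Lemma 3.2(ii), $\theta^*<\theta^\circ$ at $\phi=\underline\phi$. Therefore $\Lambda(\theta^*,\underline\phi)>\Lambda(\theta^\circ,\underline\phi)=0$. $\square$

**Proof of Lemma 3.4.** On $[0,\infty)$ we have $V_n\ge0$, $1\le V_n'\le\phi$ and $(\mathcal A-q)V_n+\lambda\beta w_n\le0$. For any plan, Itô's formula gives
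$$V_n(x)\ge\mathrm E\Big[\int_{[0,t]}e^{-qs}dC_s+\lambda\beta\int_0^{t\wedge T}e^{-qs}w_n(U_s)\,ds\Big].$$
Right-continuity gives $w_n\to w$ everywhere. Let $n\to\infty$ and then $t\to\infty$, using dominated convergence. $\square$

**Proof of Theorem 3.1.** Taking Laplace transforms gives the distributional identities
$$(\mathcal A-r)\,W_r(c-\cdot)=\text{unit mass at }c,\qquad (\mathcal A-r)\,g_r(b-\cdot,h)(x)=-\big(h+r(x-b)\big)\mathbf 1_{\{x>b\}}.\tag{A-3}$$
Each of the three strategies has $w=w_\theta(b-\cdot)$ and $z=z_\theta(b-\cdot)$ for its pair $(\theta,b)$. Hence
$$(\mathcal A-q)V+\lambda\beta w=\beta(\mathcal A-\delta)w+(1-\beta)(\mathcal A-q)z=-\big(\beta\delta+(1-\beta)q\big)(x-b)^+.\tag{A-4}$$
By Lemma 3.1(i), $V$ is concave with $V'\ge1$. By (2.4) and Lemma 3.4, the strategy is therefore an MPE exactly when $V(0)\ge0$ and $V'(0)\le\phi$. The pair $(V(0),V'(0))$ is $(\Lambda(\theta^*,\phi),\phi)$ for $\pi^*$, $(0,\underline\phi)$ for $\pi^\circ$, and $(0,\phi)$ for $\pi^\dagger$. $\square$

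**Proof of Theorem 3.2.** At $\phi=\overline\phi$ we have $\Lambda(\theta^*,\overline\phi)=0>\Lambda(\theta^\circ,\overline\phi)$, so $\theta^*<\theta^\circ$. Lemma 3.2(i) then gives
$$w^*(0)>0\quad\text{at }\phi=\overline\phi.\tag{A-5}$$
The optimal exponential value at zero is at least $w^*(0)$. Hence $\overline\phi<\phi^E$.

For the ranking, let $Y(\theta,v)=w_\theta^{-1}(v)$. Where $Y\neq0$,
$$\partial_\theta Y=-\frac1{\delta\big(\beta+\theta W_\delta(Y)/Z_\delta(Y)\big)}.$$
The ratio $W_\delta/Z_\delta$ is non-decreasing. Indeed, $e^{-\Phi(\delta)y}W_\delta(y)$ is non-decreasing, while $e^{-\Phi(\delta)y}Z_\delta(y)$ is non-increasing by (3.3) with $\delta$ in place of $q$. So for $v>v_0$, the difference $Y(\theta,v_0)-Y(\theta,v)$ is non-decreasing in $\theta$. This difference is the extra reserve needed to raise $w$ from $v_0$ to $v$.

We have $\theta^*<\theta^\dagger<\theta^\circ$ and $b^*<b^\dagger$, so $w^*(0)>w^\dagger(0)>0=w^\circ(0)$. The ranking of the functions $w$ follows. For $x>0$, the equilibrium property gives $V^*(x)\ge\mathcal P(x;\pi^\dagger_x,\pi^*)>V^\dagger(x)$. Likewise $V^\dagger(x)>V^\circ(x)$. $\square$

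**Tools for Theorem 4.1.** For a plan and a stopping time $S$, let $\mathcal L_S$ and $\mathcal R_S$ be the random measures recording the reserve levels at which dividends and injections are made during $[0,S]$. Continuous payments are recorded at $U_t$. A lump sum is spread by Lebesgue measure over the interval it crosses. At a jump time, $X$ moves first, then $R$, then $L$.

For bounded $S$, and smooth $\varphi$ with $\varphi',\varphi''$ bounded on $[0,\infty)$, Itô's formula reads
$$\mathrm E\varphi(U_S)=\varphi(x)+\mathrm E\Big[\int_0^{S\wedge T}\mathcal A\varphi(U_t)\,dt+\int\varphi'\,d\mathcal R_S-\int\varphi'\,d\mathcal L_S\Big].\tag{A-6}$$
Take $\varphi(u)=e^{-su}$ with $\psi(s)>0$. By monotone convergence, every stopping time satisfies
$$\psi(s)\,\mathrm E\int_0^{S\wedge T}e^{-sU_t}dt\le1+s\,\mathrm ER_S.\tag{A-7}$$

For a bounded Borel function $g$ with bounded support, put $\mathcal Wg(x)=\int_0^\infty W(s)g(x+s)\,ds$. The next lemma plays the role of Krylov's estimate for diffusions.

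**Lemma 8.1.** Let $X$ have unbounded variation. Then $(\mathcal Wg)'(x)=-\int_0^\infty W'(s)g(x+s)\,ds$ is continuous, and (A-6) holds for $\varphi=\mathcal Wg$ with $g$ in place of $\mathcal A\varphi$. Under any plan, $U$ spends zero time before $T$ in each Lebesgue-null set.

*Proof.* The derivative formula follows from $W(0)=0$, and continuity follows from the local integrability of $W'$. For $g\in C_c^\infty(\mathbb R)$, Laplace transforms give $\mathcal A\mathcal Wg=\mathcal W\mathcal Ag=g$, so (A-6) holds. If functions $g$ supported in a fixed bounded interval converge boundedly and pointwise, then so do $\mathcal Wg$ and $(\mathcal Wg)'$ on $[0,\infty)$. The monotone class theorem extends (A-6) to Borel $g$. For the last assertion, let $g$ be the indicator of a bounded null set, so that $\mathcal Wg=0$. $\square$

**Proof of Theorem 4.1.** Condition (4.1) implies unbounded variation. Let $\pi$ be any MPE. Statements about its payments are meant almost surely under every $\mathrm P_x$. Define
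$$F(x)=V(x)-x,\qquad H=w-z,\qquad \Gamma=qV-\lambda\beta w-\mu=\delta V+\lambda(1-\beta)z-\mu.$$
Note that $z=V-\beta H$.

*Step 1: basic identities.* By (2.1), $w-x$ and $z-x$ are bounded above. By (2.3) and (2.4), they are also bounded below. Thus $F$ and $H$ are bounded, $\Gamma$ is locally bounded, and $\Gamma(x)\to\infty$ as $x\to\infty$. Moreover $F\ge0$ and $0\le F'\le\phi-1$ a.e.

By (2.2) and the optional section theorem, the process $\int_{[0,t]}e^{-rs}dC_s+e^{-rt}v_r(U_t)\mathbf 1_{\{t<T\}}$ is a right-continuous, uniformly integrable martingale. In particular, $H(U_t)$ and $\Gamma(U_t)$ are right-continuous on $[0,T)$.

Integrate $e^{rt}$ against these two martingales, combine the results, and subtract $X_{t\wedge T}-\mu(t\wedge T)$ where needed. For bounded $S$ this gives
$$F(x)=\mathrm E_x\Big[F(U_S)\mathbf 1_{\{S<T\}}-(\phi-1)R_S-\int_0^{S\wedge T}\Gamma(U_t)\,dt\Big],\tag{A-8}$$
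$$H(x)=\mathrm E_x\Big[H(U_S)\mathbf 1_{\{S<T\}}+\int_0^{S\wedge T}(qz-\delta w)(U_t)\,dt\Big].\tag{A-9}$$
Both identities also hold conditionally from any later time.

A self may wait until a bounded stopping time $S$ of $X$, not later than the first zero of $x+X$. She may then pay out enough to reach a grid of mesh $\varepsilon$, and follow $\pi$ from there. Letting $\varepsilon\downarrow0$ gives
$$V(x)\ge\mathrm E\Big[\lambda\beta\int_0^Se^{-qt}w(x+X_t)\,dt+e^{-qS}V(x+X_S)\Big].$$
Take $S=t\wedge\inf\{s:X_s\le-1/(2n)\}$, smooth in $x$, and let $t\downarrow0$ in Dynkin's formula. We obtain
$$\mathcal AF_n\le\Gamma_n\quad\text{on }[0,\infty).\tag{A-10}$$

*Step 2: the reserve is bounded.* Let $B=\sup(\{x:\Gamma(x)\le0\}\cup\{0\})<\infty$. We claim that $U_t\le B$ for all $t\geq 0$, and that $F$ is constant on $[B,\infty)$.

Fix $t_0$ and work conditionally on $\mathcal F_{t_0}$, on the event $\{U_{t_0}>B\}$. Let $\tau>t_0$ be the next time that $U\le B$. By (A-8), both $R_\tau-R_{t_0}$ and $\int_{t_0}^\tau\Gamma(U_t)dt$ have finite mean. The function $\Gamma(u)+e^{-su}$ is bounded away from zero on $(B,\infty)$, so (A-7) gives $\tau<\infty$. Now (A-8) yields $F(U_{t_0})<F(B)$, contradicting the monotonicity of $F$.

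By right-continuity, $U\le B$ at all times. Taking $S=0$ in (A-8) gives $F(x)\le F(B)$ for all $x$.

*Step 3: where payments can be made.* Apply (A-6) to $F_n$ with $S=t$, and use (A-10):
$$\mathrm E_x\Big[\int F_n'\,d\mathcal L_t+\int(\phi-1-F_n')\,d\mathcal R_t\Big]\le F_n(x)+\mathrm E_x\Big[(\phi-1)R_t+\int_0^{t\wedge T}\Gamma_n(U_s)\,ds-F_n(U_t)\Big].$$
We have $\Gamma_n\to\Gamma$ a.e. By Lemma 8.1 and (A-8), the right side tends to $-F(0)\mathrm P_x(T\le t)$. Both integrands on the left are non-negative. We obtain the following, where $0\le l<l'\le\infty$.

(a) If $F(0)>0$, then $T=\infty$.

(b) If $F'\ge\varepsilon>0$ a.e. on $(l,l')$, no dividends are paid in $[l,l')$. If $F'\le\phi-1-\varepsilon$ a.e. there, no injections are made in $[l,l')$.

(c) $F$ is constant on every interval crossed by a lump dividend.

(d) If $\Gamma\le-\varepsilon<0$ on a bounded interval $(l,l')$, no dividends are paid in $[l,l')$.

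Statements (a)–(c) follow from Fatou's lemma. For (d), fix a small $k>0$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi(s)=s$ near $0$ and $\chi=0$ on $[k,\infty)$. Let $l\le x'<l'-2k$, and let $S$ be the exit time of $x+X$ from $(x',x'+k)$. For large $n$ and $x$ just above $x'$, Dynkin's formula gives
$$F_n(x)-F_n(x')\ge\varepsilon\,\mathrm ES,\qquad x-x'=\chi(x-x')\le\|\mathcal A\chi\|_\infty\mathrm ES.$$
Thus $F_n'\ge\varepsilon/\|\mathcal A\chi\|_\infty$ on $[l,l'-2k)$. Since $k$ is arbitrary, (d) follows.

*Step 4: lump dividends.* We claim that $B>0$, and that
$$t<T\ \text{ and }\ \Gamma(U_t)\ge0\quad\text{whenever }\Delta L_t>0.\tag{A-11}$$
Let $l<l'\le\infty$ be the endpoints of a maximal interval on which $F$ is constant. At each interior point, $F_n$ is locally constant for large $n$. Since $F_n$ is non-decreasing, $\mathcal AF_n\ge0$ there. So (A-10) gives $\Gamma\ge0$ a.e. on $(l,l')$. By (b), no injections are made in $[l,l')$.

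Fix $l''\in(l,l')$ and $t>0$. Consider the event that $x+X$ falls strictly below $l$ before time $t$ and before exceeding $l''$. Its probability tends to $1$ as $x\downarrow l$. Until the first injection or closure, $U\le x+X$.

Suppose $l=0$. On this event no injection can precede the fall, so $T\le t$. Then (a) gives $V(0)=0$, and (A-9) gives $\limsup_{x\downarrow0}|H(x)|\le Mt$. Since $t$ is arbitrary, $\Gamma(0+)=-\mu<0$, a contradiction. Hence $l>0$. By Step 2, this also proves $B>0$.

On the same event, $U$ therefore enters $[0,l]$ before time $t$ without any injection. By (c) and maximality, it enters exactly at $l$. Stopping (A-9) there gives $\limsup_{x\downarrow l}|H(x)-H(l)|\le Mt$. Thus $\Gamma(l)=\Gamma(l+)\ge0$.

By (c), every lump dividend ends in $[l,l')$ for one of these countably many intervals. If it ends at $l$, then (A-11) has just been proved. If it ends in $(l,l')$, then $U$ stays there for a positive time. In that case (A-11) follows from Lemma 8.1 and the right-continuity of $\Gamma(U)$.

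*Step 5: no injections near $B$.* We first prove a comparison principle. Let $g$ be bounded and Borel, with $g\le\Gamma$ on $[0,B]$ and $g=0$ elsewhere. Put $\varphi=\mathcal Wg$, and let $0\le l<B$. Then:
$$\text{if }0\le\varphi'<\phi-1\text{ on }[l,B],\text{ no injections are made in }[l,\infty).\tag{A-12}$$

By continuity, $0\le\varphi'\le\phi-1-\varepsilon$ on $[l,\infty)$ for some $\varepsilon>0$. Take $l\le x'<x\le B$, $\tau=\inf\{t:U_t\le x'\}$ and $S=\tau\wedge t$. In (A-6), cancel from both sides the part of a final lump dividend that lies below $x'$. Comparing with (A-8) gives
$$(F-\varphi)(x)+\varepsilon\,\mathrm E_xR_S\le\mathrm E_x(F-\varphi)(U_S\vee x').$$
The right side is bounded. So $\mathrm E_xR_\tau<\infty$, and $\tau<\infty$ by (A-7). Letting $t\to\infty$ gives $(F-\varphi)(x)\le(F-\varphi)(x')$. Hence $F'\le\varphi'$ a.e. on $(l,\infty)$, and (b) proves (A-12).

Now take $g=-M\mathbf 1_{[0,B]}$ with $M$ large. Then $\varphi'(x)=MW(B-x)$, which tends to $0$ as $x\uparrow B$. Let $c\ge0$ be the smallest level such that no injections are made in $(c,\infty)$. By (A-12), $c<B$.

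*Step 6: no dividends in $[c,B)$.* Put $\zeta=(\mu-\delta V(B))/(\lambda(1-\beta))$, so that
$$\lambda(1-\beta)\big(z(x)-\zeta\big)=\Gamma(x)+\delta\big(V(B)-V(x)\big).\tag{A-13}$$

We first show that $\zeta\le\hat z$. Let $a$ be the largest level such that no dividends are paid in $[0,a)$. Step 2 gives $a\le B$. Dividends never leave the reserve below $a$, so $L_t\le(x-a)^++\overline X_t+R_t$. Therefore
$$z(x)=\mathrm E_xC_{e_q}\le(x-a)^++\hat z.$$
By (d), $\Gamma$ has a non-negative supremum on every neighborhood of $a$. Since $V$ is continuous and increasing,
$$\mu\le\delta V(a)+\lambda(1-\beta)\hat z\le\delta V(B)+\lambda(1-\beta)\hat z.$$
This says that $\zeta\le\hat z$.

Next choose $y_k\le B$ with $y_k\to B$ and $\Gamma(y_k)\le0$. By (A-13), $\limsup_kz(y_k)\le\zeta$. Fix $x\in(c,B)$. Start from $y_k>x$, and let $\tau=\inf\{t:U_t\le x\}$. No injections are made during $[0,\tau]$. Hence $\tau<\infty$ by (A-7), and $\mathrm Ee^{-q\tau}\ge e^{-\Phi(q)B}$. Either $U_\tau=x$ or a lump dividend is paid at $\tau$. In both cases $\tau<T$.

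Since $U\le B$, we have $L_t\ge\overline X_t-(B-y_k)$ for $t\le\tau$. The strong Markov property of $X$ gives $\mathrm E\overline X_{\tau\wedge e_q}\ge\hat z(1-\mathrm Ee^{-q\tau})$. Using (2.2) and $\hat z\ge\zeta$, we get
$$z(y_k)=\mathrm EL_{\tau\wedge e_q}+\mathrm E\big[e^{-q\tau}z(U_\tau)\big]\ge\zeta-(B-y_k)+\mathrm E\big[e^{-q\tau}(z(U_\tau)-\zeta)\big].$$
If $U_\tau<x$, then (A-11) and (A-13) give $z(U_\tau)-\zeta\ge\delta(B-x)/(\lambda(1-\beta))$. If also $z(x)>\zeta$, the last expectation would be bounded below by a positive constant independent of $k$. That contradicts $\limsup_k z(y_k)\le\zeta$.

Hence $z(x)\le\zeta$. By (A-13), $\Gamma(x)\le-\delta(B-x)$ on $(c,B)$. By (d), no dividends are paid in $[c,B)$.

*Step 7: the values above $c$.* Until it falls to a given level $x'\in(c,B)$, the reserve is now the Skorokhod reflection of $x+X$ at $B$. Put $h_r=rv_r(B)-\mu$. Compare (2.2) with (3.5) at the passage time to $x'$, first from $x=B$ and then from $x>B$. This gives $v_r=g_r(B-\cdot,h_r)$ on $(c,\infty)$.

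Thus $\Gamma$ is continuous at $B$. It is negative just to the left and positive to the right, so
$$0=\Gamma(B)=\beta h_\delta+(1-\beta)h_q.$$
Put $\theta=(1-\beta)h_q$. Since $z(B)=\zeta\le\hat z$, we have $\theta\le\hat\theta$. We have shown that
$$w(x)=w_\theta(B-x),\qquad z(x)=z_\theta(B-x)\qquad(x>c).\tag{A-14}$$

*Step 8: $c=0$.* This is the only step that needs more than unbounded variation. Suppose $c>0$, and define the continuous function
$$Q(x)=\big(\mathcal W(\Gamma\mathbf 1_{[0,B]})\big)'(x)=-\int_0^{B-x}W'(s)\Gamma(x+s)\,ds,\qquad0\le x\le B.$$
Integration by parts in (A-1) gives $f_\theta-1=-W'*\Gamma_\theta$. By (A-14), $Q=f_\theta(B-\cdot)-1$ on $[c,B]$.

The smooth function $F_n-F(B)$ vanishes on $[B,\infty)$, so it equals $\mathcal W\mathcal AF_n$ on $[0,\infty)$. Differentiate, use (A-10), and let $n\to\infty$. This gives $Q\le F'\le\phi-1$ a.e. on $(0,B)$.

By Lemma 3.1(i), $Q$ decreases strictly to $0$ on $[c,B]$. If $Q(c)<\phi-1$, then (A-12) would apply with some $l<c$, contradicting the definition of $c$. Therefore
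$$Q\le\phi-1\ \text{ on }[0,B],\qquad f_\theta(B-c)=\phi.\tag{A-15}$$
Since $F'\ge Q$, statement (b) provides $l\in(0,c)$ such that no dividends are paid in a neighborhood of $[l,c]$.

We now estimate $\Gamma$ just below $c$. Let $\varepsilon$ be small and $x\in[c-\varepsilon,c)$. Let $S$ be the exit time of $U$ from $(l,c]$. During $[0,S]$, injections occur only at levels at most $c$, and dividends only at levels at least $B$. Put $m_0=\inf_{(0,B]}W'$. This is positive, because $W'(0+)>0$ and $W'\ge\Phi(0)W>0$.

Apply Lemma 8.1 to $\varphi=\varepsilon^{-1}\mathcal W\mathbf 1_{(c,c+\varepsilon]}$. This function is non-negative and vanishes on $[B,\infty)$. It satisfies $\varphi(x)\le W(2\varepsilon)$, $\varphi(l)\ge W(c-l)$, and $\varphi'\le-m_0$ on $[0,c]$. We obtain
$$W(c-l)\,\mathrm P_x(S<\infty,\,U_S=l)+m_0\,\mathrm E_xR_S\le W(2\varepsilon).$$
In particular, $\mathrm E_xS<\infty$ by (A-7). Next apply Lemma 8.1 to $\mathcal W\mathbf 1_{[0,c]}$:
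$$\mathrm E_xS\le cW(c)\,\mathrm P_x(U_S=l)+W(c)\,\mathrm E_xR_S\le MW(2\varepsilon).$$
Since $U_S\le x+X_S+R_S$, Wald's identity gives
$$\mathrm E_x(U_S-c)^+\le\mu\,\mathrm E_xS+\mathrm E_xR_S+c\,\mathrm P_x(U_S=l)\le MW(2\varepsilon).$$

On $\{U_S\ge c\}$ we have $H(U_S)=(w_\theta-z_\theta)(B-U_S)$. This follows from (A-14), together with the right-continuity of $H(U)$ when $U_S=c$. The function $w_\theta-z_\theta$ is locally Lipschitz. So (A-9) and the three estimates give $|H(x)-H(c+)|\le MW(2\varepsilon)$. The functions $V$ and $\Gamma_\theta$ are also locally Lipschitz, and $2m_0\varepsilon\le W(2\varepsilon)$. Hence
$$|\Gamma(x)-\Gamma_\theta(B-x)|\le MW(2\varepsilon),\qquad c-\varepsilon\le x<c.$$

Insert this in the definition of $Q$ and use (A-15):
$$f_\theta(B-c)-1\ge Q(c-\varepsilon)\ge f_\theta(B-c+\varepsilon)-1-MW(2\varepsilon)W(\varepsilon).$$
Since $f_\theta'(B-c)>0$, it follows that $W(y)^2\ge y/M$ for all small $y$. For large $s$ we then have
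$$\frac1{\psi(s)}=\int_0^\infty e^{-sy}W(y)\,dy\ge\frac{W(1/s)}{es}\ge\frac{s^{-3/2}}{M}.$$
This contradicts (4.1). So $c=0$.

*Step 9: the decision at zero.* Injections are now made only at $0$, and no dividends are paid in $[0,B)$. By uniqueness for the two-sided Skorokhod problem, $U$ is the doubly reflected process on $[0,B]$ until $T$.

Formula (A-14) extends to $x=0$. Indeed, suppose that under some $\mathrm P_x$ the reserve visits $0$ strictly before $T$ with positive probability. Then Lemma 8.1 and the right-continuity of $v_r(U)$ give $v_r(0)=v_r(0+)$. Otherwise $T$ is always the first zero of $U$. Then $v_r(0)=0$, and (3.5) gives $v_r(0+)=0$.

Subtract the martingale of Step 1 from (3.5) stopped at $T$. For $r\in\{\delta,q\}$ and under every $\mathrm P_x$,
$$v_r(0)\,e^{-rT}\mathbf 1_{\{T\le t\}}-\big(v_r'(0)-\phi\big)\int_0^te^{-rs}dR_s\tag{A-16}$$
is a zero-mean, uniformly integrable martingale. There are three cases.

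*The firm never closes under $\mathrm P_B$.* Then $R\not\equiv0$, so (A-16) gives $w'(0)=z'(0)=\phi$. Hence $(\theta,B)=(\theta^*,b^*)$. By (A-2), $w(0)$ and $z(0)$ cannot both vanish. So (A-16) gives $T=\infty$ under every $\mathrm P_x$, and $\pi=\pi^*$.

*No capital is injected under $\mathrm P_B$.* Then $T<\infty$, so (A-16) gives $w(0)=z(0)=0$. Hence $(\theta,B)=(\theta^\circ,b^\circ)$. By (A-2), one of the two slopes at $0$ differs from $\phi$. So (A-16) gives $R\equiv0$ under every $\mathrm P_x$, and $\pi=\pi^\circ$.

*Closure and injection both have positive probability under $\mathrm P_B$.* By (a) and (b), $V(0)=0$ and $V'(0)=\phi$. By (A-16), $w(0)$ and $w'(0)-\phi$ have the same sign. By Lemma 3.2, so do $\theta^\circ-\theta$ and $\theta-\theta^*$. In particular $\theta>0$, and $\Lambda(\theta,\phi)=0$.

If $\theta^\circ\le\theta\le\theta^*$, then $\Lambda(\theta^\circ,\phi)\ge0\ge\Lambda(\theta^*,\phi)$. This means $\overline\phi\le\phi\le\underline\phi$, contradicting Lemma 3.3. Hence $\theta^*<\theta<\theta^\circ$. It follows that $\underline\phi<\phi<\overline\phi$ and $(\theta,B)=(\theta^\dagger,b^\dagger)$. By (A-16), closure occurs at rate $\kappa^\dagger$ per unit of injected capital. So $\pi=\pi^\dagger$.

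Together with Theorem 3.1, this proves the table. $\square$

**Proof of Theorem 4.2.** Since (4.1) fails, $\psi(s)=O(s^{3/2})$. The function $\widetilde W(y)=e^{-\Phi(0)y}W(y)$ is non-decreasing and subadditive, so $\widetilde W(y)\le(1+sy)\widetilde W(1/s)$. Integrating against $e^{-sy}$ gives $1/\psi(s+\Phi(0))\le2\widetilde W(1/s)/s$. Therefore
$$W(y)^2\ge y/M\quad\text{for all small }y>0.\tag{A-17}$$

*Values of the trap strategy.* Write $\theta=\theta^*$, $h_\delta=-\theta/\beta$ and $h_q=\theta/(1-\beta)$. From $x<c$, the process $x+X$ enters $[c,\infty)$ and $(c,\infty)$ at the same time almost surely. So (3.2) and (3.5) give
$$v_r(x)=g_r(c+b^*-x,h_r)-g_r(c+b^*,h_r)\frac{W_r(c-x)}{W_r(c)}\mathbf 1_{\{x<c\}}.$$
These functions are right-continuous and of linear growth. Define
$$m=\frac{\beta w_\theta(c+b^*)}{W_\delta(c)},\qquad \Xi(c,\phi)=V_\theta(c+b^*)+mK(c).$$
The equation $\Xi=0$ is equivalent to $(1-\beta)z_\theta(c+b^*)/W_q(c)=-m$. When it holds,
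$$V(x)=V_\theta(c+b^*-x)+mK(c-x),\qquad V(0)=0.$$
The point masses from (A-3) then cancel, so (A-4) holds with $b=c+b^*$. Also $V$ is absolutely continuous, and $1\le V'\le\phi$ on $(c,\infty)$. By Lemma 3.4, it suffices to find a root $c>0$ of $\Xi$ such that
$$1\le V'(c-\varepsilon)=f_\theta(b^*+\varepsilon)-mK'(\varepsilon)\le\phi,\qquad0<\varepsilon<c.\tag{A-18}$$

*Existence of a small root.* Let $\bar w$ be the value of $w^*(0)$ at $\phi=\overline\phi$. It is positive by (A-5). Put $\omega=\lambda\beta\bar w\,W(0)$. We claim that $\overline\phi-\omega>1$.

For unbounded variation, $\omega=0$ and the claim is clear. For bounded variation, let $x\downarrow0$ in (A-4) for $\pi^*$ at cost $\overline\phi$. This gives
$$d(\overline\phi-\omega)=\int_0^\infty V^*(y)\,\nu(dy)\ge\int_0^\infty y\,\nu(dy)=d+\mu>d.$$

From $K=\lambda W_q*W_\delta$ we get $\lambda cW(0)^2\le K(c)\le\lambda cW_q(c)W_\delta(c)$. Hence $K(c)/W_\delta(c)=\lambda W(0)c+o(c)$. So $\Xi$ extends continuously to $c=0$, and
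$$\Xi(0,\phi)=V^*(0)>0\quad(\phi<\overline\phi),\qquad \Xi(c,\overline\phi)=-(\overline\phi-\omega)c+o(c).$$
For $\phi$ just below $\overline\phi$, the function $\Xi(\cdot,\phi)$ therefore has a smallest positive root $c$, and $c\to0$ as $\phi\uparrow\overline\phi$. Along these roots, $mW_\delta(c)\to\beta\bar w>0$.

*The slope bounds.* Since $K'(\varepsilon)=\lambda\int_{[0,\varepsilon]}W_q(\varepsilon-s)\,W_\delta(ds)$, we have
$$\lambda W(\varepsilon/2)^2\le K'(\varepsilon)\le\lambda W_q(c)W_\delta(c),\qquad0<\varepsilon<c.$$
The upper bound gives $V'(c-\varepsilon)\ge\phi-\lambda mW_\delta(c)W_q(c)$. The right side tends to $\overline\phi-\omega>1$, which proves the first inequality in (A-18).

The lower bound gives
$$\inf_{0<\varepsilon<c}\frac{mK'(\varepsilon)}{\varepsilon}\ge\lambda\, mW_\delta(c)\,\inf_{0<\varepsilon<c}\frac{W(\varepsilon/2)^2}{\varepsilon\,W_\delta(c)}\longrightarrow\infty\qquad\text{as }\phi\uparrow\overline\phi.$$
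For unbounded variation, the divergence follows from (A-17) and $W_\delta(c)\to0$. For bounded variation, it follows from $W(0)>0$. On the other hand, $f_\theta(b^*+\varepsilon)\le\phi+M\varepsilon$ uniformly for $\phi$ near $\overline\phi$. This proves the second inequality in (A-18) for $\phi$ close enough to $\overline\phi$. $\square$
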